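# When Does a Representation Reduce the Dimension of Covariate Shift? Minimax Rates and Sard Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for importance weighting in a $d$-dimensional representation of $p$-dimensional inputs usually assume that the latent density ratio is smooth. We assume instead that the input densities are $\beta$-Hölder, and determine the minimax exponents over $k$-Hölder representations with bounded latent density. With $c=p-d$, the latent ratio has the same minimax exponent as the original ratio if $k\le c+1$, the threshold in Sard's theorem. It has the $d$-dimensional exponent if and only if $k\ge 2c+1$, and we find the exact rate in between. We also determine the minimax exponent of the excess target risk when the representation is sufficient. In the worst case, sufficiency does not improve this exponent unless $k>c+1+\beta$. In contrast, every fixed network architecture with standard activations admits the $d$-dimensional rates for both problems, uniformly over its weights. The upper bounds are attained by averaging original-space estimates along the fibres of the representation.

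## 1 Introduction

Under covariate shift, a source population and a target population share a response law but have different covariate laws. Importance weighting corrects for the difference through the ratio of the covariate densities, which is expensive to estimate in high dimensions. A natural remedy is to map the inputs to a low-dimensional representation $R(X)$ and estimate the ratio there.

Jiao, Kang, Xiang, Yang and Zhou (2026) analyze this remedy. With $m$ observations, they replace the ratio-estimation rate $m^{-\beta/(2\beta+p)}$ by $m^{-\beta/(2\beta+d)}$, up to logarithms. Their theorem assumes that the latent log ratio and the latent Bayes score are Hölder, uniformly over the fitted representation. They point out that smoothness of the original ratio does not imply the condition on the latent ratio. Indeed, the latent ratio is a conditional expectation given $R(X)$, and a smooth map can pack many input coordinates into the digits of one output. So the question remains whether a low-dimensional representation makes the problem easier at all.

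We answer this question with no regularity assumption on the latent ratio or the latent response. Put
$$c=p-d,\qquad s=(k-c-1)_+,\qquad \alpha=\min\{1,\beta/s\},$$
with $\alpha=1$ when $s=0$, and define two effective dimensions:
$$d_1=d+\alpha\,(c-s)_+,\qquad d_2=d+\alpha\,c. \tag{1}$$
Our contributions are as follows.

- *The minimax rate for the latent ratio.* Over $k$-Hölder representations the rate is $m^{-\beta/(2\beta+d_1)}$. The bounds match up to constants, except for logarithms at $k=c+1$ and $k=2c+1$ (Theorem 6).
- *The minimax exponent for target risk.* With a sufficient representation, $n$ labels and $m\gtrsim n$, the excess risk is $n^{-1}+n^{-2\beta/(\beta+d_2)}$, up to a factor $n^{o(1)}$ (Theorem 7).
- *Fixed and growing networks.* Every fixed architecture has effective dimension at most $d$ (Theorem 8). A shallow Lipschitz ReLU network with $O(m^{1/(2\beta+p)})$ units can already have effective dimension $p$ (Corollary 9).
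- *A bound for every measurable representation.* All the upper bounds follow from one finite-sample inequality, expressed through the number of input cells that the representation distinguishes (Proposition 5).

| Representation | Latent ratio | Target risk |
|---|---|---|
| None | $p$ | $p$ |
| $k$-Hölder, $k\le c+1$ | $p$ | $p$ |
| $k$-Hölder, $c+1<k<2c+1$ | $d+\alpha(c-s)$ | $d+\alpha c$ |
| $k$-Hölder, $k\ge 2c+1$ | $d$ | $d+\alpha c$ |
| Fixed architecture | at most $d$ | at most $d$ |

*Table 1: Effective dimension in the minimax exponent.*

### 1.1 Related Work

*Weighting in a representation.* Stojanov et al. (2019) combine sufficient dimension reduction with importance weighting. Jiao et al. (2026) give neural rates for the representation learner of Huang et al. (2024), and Clivio et al. (2026) study representations that improve overlap. Holzmann and Meister (2026) obtain minimax rates when the ratio being estimated is itself Hölder. Our question is what happens when smoothness is known only before the representation is applied.

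*Averaging over level sets.* The idea that integration over a level set reduces the variance of a nonparametric estimator goes back at least to partial means (Newey, 1994). The closest result is that of Chen and Gao (2025), who obtain the rate $m^{-\beta/(2\beta+d)}$ for an integral over one regular level set of codimension $d$. We need all level sets at once, with no lower bound on the Jacobian. Both thresholds come from the nearly critical ones.

*Critical values.* The exponent $c+1$ comes from Sard (1942), and Whitney (1935) showed that such a smoothness condition is needed. We use Yomdin's (1983) method of replacing a map locally by its Taylor polynomial. Lemma 13(i) is a form of his quantitative Sard theorem. The section argument in Lemma 11 follows Kurdyka (1998). Our hard maps are quantitative versions of the classical counterexamples that add Cantor-type functions of single variables (Grinberg, 1985).

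*Functionals.* Correcting a plug-in estimator by higher-order U-statistics follows Robins et al. (2008). For covariates with $D$ categories, Zeng et al. (2024) prove the risk bound $D^2/n^2+1/n$ and a nearly matching lower bound by moment matching. Proposition 5(b) is a continuous counterpart of their upper bound. Our risk lower bound embeds a discrete problem of their type in a smooth representation.

### 1.2 Outline

Section 2 sets up the model and the estimators. Section 3 gives the minimax rates, and Section 4 compares classes of representations. Section 5 discusses limitations. All proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Preliminaries

*Notation.* Let $\mathcal X=[0,1]^p$, $1\le d<p$, $\beta>0$ and $k\ge1$. Write $|A|$ for Lebesgue measure and $R_\#f$ for the image of $f\,dx$ under $R$. The ball $C^\beta(B)$ contains the functions on $\mathcal X$ whose derivatives up to order $j=\lceil\beta\rceil-1$ are bounded by $B$, and whose derivatives of order $j$ are $(\beta-j)$-Hölder with constant $B$. For maps the condition is imposed on each component.

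The constants in $\lesssim$ and $\asymp$ depend only on $p,k,\beta,B$ and on any fixed predictor class or family of maps under discussion. Lower bounds assume that $B$ exceeds a constant depending on $p,k,\beta$.

*The representation.* The map $R:\mathcal X\to\mathbb R^d$ is known to the learner. A map fitted on an independent fold is covered by conditioning on that fold, since the upper bounds are uniform in $R$.

### 2.2 Covariate Shift and Weighted Prediction

**Assumption 1.** The source and target covariates have densities $f_S,f_T\in C^\beta(B)$ with $B^{-1}f_S\le f_T\le Bf_S$. Both satisfy
$$f(y)\le B\{f(x)+\|x-y\|^\beta\}\qquad(x,y\in\mathcal X). \tag{2}$$

Up to the value of $B$, condition (2) is automatic if $\beta\le1$, if $\beta\le2$ and $f$ has a nonnegative Hölder extension to $\mathbb R^p$, or if $f$ is bounded below. It is a flatness condition of the kind studied by Ray and Schmidt-Hieber (2017).

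Let $P_S^R=R_\#f_S$ and $P_T^R=R_\#f_T$. The original ratio is $r^*=f_T/f_S$, and the latent ratio is $r_R=dP_T^R/dP_S^R$.

**Assumption 2.** The law $P_S^R$ has a Lebesgue density bounded by $B$.

Some normalization of this kind is needed, because multiplying $R$ by a small constant reduces its Hölder norm without changing the problem. The Gaussian reference of Huang et al. (2024) aims at such a normalization, and their condition (A2) implies a bounded latent density.

**Assumption 3.** In both domains, $Y\in\{0,1\}$ and $P(Y=1\mid X)=\eta(R(X))$ for the same Borel function $\eta$.

For prediction we use the logistic loss $\ell(h,y)=\log(1+e^h)-yh$ and a fixed class $\mathcal H=\{h_\theta=\theta^\top z:\theta\in\Theta\}$. Here $\Theta$ is a compact convex subset of a Euclidean space and $z$ is a bounded Borel feature map. With $U=R(X)$, the smallest eigenvalue of $E_T[z(U)z(U)^\top]$ is assumed bounded below. The class may be misspecified, and the excess risk of $\hat h\in\mathcal H$ is
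$$\mathcal E(\hat h)=E_T\,\ell(\hat h(U),Y)-\min_{h\in\mathcal H}E_T\,\ell(h(U),Y).$$
This is the benchmark in the fitted-risk comparisons of Jiao et al. (2026).

### 2.3 Estimate the Density Ratio

For dyadic $\varepsilon\le 1$, let $\mathcal Q_\varepsilon$ be the partition of $\mathcal X$ into cubes of side $\varepsilon$.

**Definition 4 (Cell count).** For Borel $A\subset\mathcal X$, put
$$D_\varepsilon(A)=\varepsilon^{-p}\sup_{\psi}\big|\{x\in A:x\in\psi(R(x))\}\big|,$$
where the supremum is over Borel decoders $\psi:\mathbb R^d\to\mathcal Q_\varepsilon$.

The number $\log D_\varepsilon(\mathcal X)$ is the maximal leakage (Issa et al., 2020) from the cell of a uniform input to its representation. The cell count is subadditive in $A$ and is at most $\varepsilon^{-p}$. It cannot increase when $R$ is replaced by a function of $R$.

Let $\lambda=R_\#1$, and let $\nu_u$ be the conditional law of a uniform point of $\mathcal X$ given $R=u$. The best decoder picks the most likely cell, so
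$$D_\varepsilon(A)=\int\omega\,d\lambda,\qquad \omega(u)=\varepsilon^{-p}\max_{Q\in\mathcal Q_\varepsilon}\nu_u(A\cap Q). \tag{3}$$

Let $K(x,y)$ be the kernel of the orthogonal projection of $L^2(\mathcal X)$ onto functions that are polynomials of degree less than $\beta$ on each cell. Given a retained set $A$, define
$$K_u(y)=\int_AK(x,y)\,d\nu_u(x).$$
Let $\hat\rho_S(u)$ and $\hat\rho_T(u)$ be the averages of $K_u$ over $m$ source covariates and $m$ target covariates. The ratio estimator is the smallest minimizer
$$\hat r(u)\in\arg\min_{1/B\le y\le B}|\hat\rho_T(u)-y\hat\rho_S(u)|. \tag{4}$$
No smoothing takes place in the latent space.

### 2.4 Fit the Weighted Predictor

Prediction needs weights with small bias, so we estimate the reciprocal source density by a geometric series. Take two independent source folds $(X_i')_{i\le n}$ and $(X_i,Y_i)_{i\le n}$, and independent target covariates $(X_i^T)_{i\le m}$. For a constant $C_*$ fixed in Appendix A.1, put $a(u)=[C_*\{\omega(u)+n\varepsilon^\beta\}]^{-1}$ and
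$$\hat S(u)=a(u)\sum_{j=0}^{n-1}\binom nj^{-1}\sum_{I\subset\{1,\dots,n\},\,\#I=j}\ \prod_{i\in I}\{1-a(u)K_u(X_i')\}. \tag{5}$$
With latent weights $\hat\rho_T\hat S$, define
$$\hat\psi=\frac1n\sum_{i=1}^n\mathbf 1_A(X_i)\,\hat\rho_T(U_i)\hat S(U_i)\,Y_iz(U_i).$$
The fitted predictor is $\hat h=h_{\hat\theta}$, where
$$\hat\theta\in\arg\min_{\theta\in\Theta}\Big\{\frac1m\sum_{i=1}^m\log\big(1+e^{h_\theta(U_i^T)}\big)-\theta^\top\hat\psi\Big\}. \tag{6}$$

## 3 Convergence Analysis

### 3.1 A Bound for Every Representation

**Proposition 5.** Let $R$ be any Borel map into a Euclidean space, and let Assumption 1 hold.

(a) If $A$ is the disjoint union of finitely many Borel sets $A_j$, then (4) satisfies
$$E\|\hat r-r_R\|_{L^1(P_S^R)}\lesssim\varepsilon^\beta+P_S(A^c)+\sum_j\sqrt{\frac{D_\varepsilon(A_j)\{P_S(A_j)+\varepsilon^\beta\}}m}.$$

(b) If Assumption 3 also holds, then (6) satisfies
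$$E\,\mathcal E(\hat h)\lesssim\frac1n+\frac1m+\Big\{\varepsilon^\beta+P_S(A^c)+\frac{D_\varepsilon(A)}n\Big\}^2.$$

The loss in (a) is the weight-estimation term in the general excess-risk bound of Jiao et al. (2026). It also equals the largest error of the reweighted source mean over all latent functions bounded by one.

### 3.2 The Minimax Rate for the Latent Ratio

Let
$$\mathfrak M_1(m)=\sup_{R\in C^k(B)}\ \inf_{\hat r}\ \sup E\|\hat r-r_R\|_{L^1(P_S^R)}.$$
The inner supremum is over densities satisfying Assumptions 1 and 2. Estimators may use $R$ and all $2m$ original-space observations.

**Theorem 6.** If $k\notin\{c+1,2c+1\}$, then
$$\mathfrak M_1(m)\asymp m^{-\beta/(2\beta+d_1)}.$$
At $k=c+1$ the same bounds hold with $m$ replaced by $m\log^km$ in the lower bound. At $k=2c+1$ they hold with an extra factor $\log m$ in the upper bound.

The lower bounds remain valid when $r^*$ is a fixed, known $C^\infty$ function. For $k<c+1$ they also remain valid when $f_S\equiv1$ and $\log r^*\in C^\beta(B)$.

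The two thresholds have a geometric explanation. Consider the region where the Jacobian of $R$ has order $\delta^{k-1}$. Its image, and hence its probability, is $O(\delta^s)$. Its cell count is $O(\delta^{-c}\varepsilon^{-d})$. The probability vanishes as $\delta\to0$ once $s>0$. The product of probability and cell count, which enters Proposition 5(a), stays $O(\varepsilon^{-d})$ once $s\ge c$.

### 3.3 The Minimax Exponent for Target Risk

**Theorem 7.** (a) If $R\in C^k(B)$ and Assumptions 1–3 hold, then (6), with $A$ and $\varepsilon$ chosen as in Appendix A.4, satisfies
$$E\,\mathcal E(\hat h)\lesssim m^{-1}+n^{-1}+n^{-2\beta/(\beta+d_2)}.$$

(b) Let $\mathcal H$ be the class of constant scores in $[-1,1]$. For each $\iota>0$ there is $c_\iota>0$ such that, for all large $n$,
$$\sup_{R\in C^k(B)}\ \inf_{\hat h\in\mathcal H}\ \sup E\,\mathcal E(\hat h)\ \ge\ c_\iota\big\{n^{-1}+n^{-2\beta/(\beta+d_2)-\iota}\big\}.$$
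The inner supremum is over models satisfying Assumptions 1–3. The learner may use $R$, $2n$ labeled source observations and the exact target covariate law.

For $m\gtrsim n$, the parametric rate $n^{-1}$ is therefore attainable uniformly if and only if $\beta\ge d_2$.

## 4 Comparisons

### 4.1 Weighting without a Representation

Taking $R$ to be the identity in Proposition 5 gives the rates $m^{-\beta/(2\beta+p)}$ and $m^{-1}+n^{-1}+n^{-2\beta/(\beta+p)}$. Here Assumption 3 is just covariate shift. By (1),
$$d_1<p\iff k>c+1,\qquad d_1=d\iff k\ge2c+1,\qquad d_2<p\iff k>c+1+\beta.$$
Moreover, $d_2>d$ for every finite $k$.

For example, consider a reduction from $100$ dimensions to $2$. Any uniform improvement in the ratio exponent requires more than $99$ derivatives, and the full improvement requires $197$. These statements are consistent with the theorem of Jiao et al. (2026). They show that its gain rests on the assumed regularity in the latent space and cannot be deduced from $d<p$ and moderate smoothness of $R$.

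### 4.2 Fixed and Growing Architectures

Call a family of maps or sets *tame* if it is definable, jointly with its finite-dimensional parameter, in an o-minimal expansion of the real field. All networks of a fixed architecture built from affine maps, products, ReLU, sigmoid, tanh, softmax and GELU form a tame family (Wilkie, 1996; Speissegger, 1999). The weights need not be bounded.

**Theorem 8.** Let $R:\mathcal X\to\mathbb R^d$ range over a tame family, and let Assumption 1 hold. Then $D_\varepsilon(\mathcal X)\lesssim\varepsilon^{-d}$ uniformly in $R$. Consequently, with $A=\mathcal X$ and suitable meshes,
$$E\|\hat r-r_R\|_{L^1(P_S^R)}\lesssim m^{-\beta/(2\beta+d)},$$
and, under Assumption 3,
$$E\,\mathcal E(\hat h)\lesssim m^{-1}+n^{-1}+n^{-2\beta/(\beta+d)}.$$
For a coordinate projection, the lower bounds of Theorems 6 and 7 hold with $d$ in place of $d_1$ and $d_2$.

Assumption 2 is not needed here. The latent law may have atoms, the rank of $R$ may drop, and $r_R$ may be discontinuous. The constant depends on the architecture, and this dependence matters even for small networks.

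**Corollary 9.** For each large $m$ there is a one-hidden-layer ReLU network $R$, with $O(m^{1/(2\beta+p)})$ units and Lipschitz constant $O(1)$, for which the minimax $L^1(P_S^R)$ error of the latent ratio is $\gtrsim m^{-\beta/(2\beta+p)}$. This holds under Assumptions 1 and 2, with $f_S\equiv1$ and $\log r^*\in C^\beta(B)$.

## 5 Conclusion

The output dimension of a representation does not determine its value for covariate-shift correction. Hölder smoothness guarantees a reduction only beyond Sard's exponent, with the effective dimensions in (1). A fixed tame architecture guarantees the full reduction.

The results have several limits. They concern a given representation and do not include the cost of learning it. The estimators require integrals over fibres, and we make no claim about computing them efficiently. Logarithmic gaps remain at the two critical values in Theorem 6, and a subpolynomial gap remains in Theorem 7. Finally, the hard instances for Theorem 6 with $k\ge c+1$, and those for Theorem 7, have densities that are small on part of the cube. Densities bounded below, or a smooth response, may allow faster rates in these cases.

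## Appendix A

### A.1 Proof of Proposition 5

Write $Tf(u)=\int_Af\,d\nu_u$ for the $\lambda$-density of $R_\#(\mathbf 1_Af)$.

**Lemma 10.** There is $C_1\ge1$ such that, if $X$ has density $f\in\{f_S,f_T\}$ and $g\ge0$, then
$$|K_u|\le C_1\omega(u),\qquad |EK_u(X)-Tf(u)|\le C_1\varepsilon^\beta\nu_u(A), \tag{7}$$
$$EK_u(X)^2\le C_1\omega(u)\{Tf(u)+\varepsilon^\beta\}, \tag{8}$$
$$E\Big(\int g(u)|K_u(X)|\,d\lambda(u)\Big)^2\le C_1\int g^2(Tf+\varepsilon^\beta)\,d\lambda. \tag{9}$$

*Proof.* The kernel $K$ is $O(\varepsilon^{-p})$ and vanishes unless its arguments share a cell. Hence $|K_u(y)|\lesssim\varepsilon^{-p}\nu_u(A\cap Q)$ for $y\in Q$. The projection reproduces Taylor polynomials, so it approximates $f$ uniformly within $O(\varepsilon^\beta)$. This gives (7).

By (2), $\sup_Qf\lesssim f(x)+\varepsilon^\beta$ for every $x\in Q$. Therefore
$$EK_u(X)^2\lesssim\omega(u)\sum_Q\nu_u(A\cap Q)\sup_Qf\lesssim\omega(u)\int_A(f+\varepsilon^\beta)\,d\nu_u,$$
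which is (8).

On $\{X\in Q\}$, the integral on the left of (9) is $\lesssim\varepsilon^{-p}\int_{A\cap Q}g\circ R$. By Cauchy–Schwarz, its second moment is
$$\lesssim\sum_Q\sup_Qf\int_{A\cap Q}g^2\circ R\lesssim\int_A(g^2\circ R)(f+\varepsilon^\beta).$$
This gives (9). ∎

*Proof of (a).* Let $\rho_S,\rho_T$ be the $\lambda$-densities of $P_S^R,P_T^R$. Since $r_R\in[1/B,B]$ is a competitor in (4),
$$\rho_S|\hat r-r_R|\le2B|\hat\rho_S-\rho_S|+2|\hat\rho_T-\rho_T|.$$
By (7) and overlap, each of $\hat\rho_S,\hat\rho_T$ has integrated bias $\lesssim\varepsilon^\beta+P_S(A^c)$. The kernel $K_u$ is additive in $A$. For the part belonging to $A_j$, bound the mean absolute deviation by the standard deviation and apply (8) with $A_j$ in place of $A$. Integrating and using Cauchy–Schwarz with (3) gives the $j$th summand. ∎

*Proof of (b).* Take $C_*=32C_1$. Suppressing $u$, put
$$\rho=Tf_S,\quad \bar\rho=E_SK_u,\quad \sigma^2=\operatorname{Var}_SK_u,\quad t=C_*(\omega/n+\varepsilon^\beta),\quad w=\rho+t.$$
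Then $a=1/(nt)$. Lemma 10 gives
$$|\bar\rho-\rho|\le t,\qquad a|\bar\rho|\le1,\qquad \sigma^2\le ntw/32.$$
It follows that $aw\le3$ and $0\le1-a\bar\rho\le1-aw+2/n$. Hence
$$(1-a\bar\rho)^j\le e^2e^{-jaw}\qquad(0\le j\le n). \tag{10}$$

*Step 1: expansion of $\hat S$.* Let $V_l(u)$ be the average of $\prod_{i\in I}\{K_u(X_i')-\bar\rho\}$ over sets $I$ of size $l$. Expanding (5) gives
$$\hat S=\sum_{l=0}^{n-1}b_lV_l,\qquad b_l=(-1)^la^{l+1}\sum_{j=l}^{n-1}\binom jl(1-a\bar\rho)^{j-l}.$$
Terms with different $l$ are orthogonal, and
$$EV_l(u)V_l(u')=\binom nl^{-1}\operatorname{Cov}_S(K_u,K_{u'})^l.$$

By (10), the sum defining $b_l$ is at most $e^2(1-e^{-aw})^{-l-1}\le e^2\{4/(aw)\}^{l+1}$. It is also at most $e^2\binom n{l+1}\le e^2\{en/(l+1)\}^{l+1}$. With $M_l=\max\{w,(l+1)t\}$, we obtain
$$|b_l|\le e^2(4/M_l)^{l+1},\qquad \sigma^2\le\frac{nM_l^2}{32(l+1)}.$$
Since $\binom nl\ge\{n/(l+1)\}^l$, this yields
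$$\binom nl^{-1}b_l^2\sigma^{2l}\lesssim\frac{2^{-l}}{w^2}\quad(l\ge0),\qquad \binom nl^{-1}b_l^2\sigma^{2l-2}\lesssim\frac{(l+1)2^{-l}}{nw^4}\quad(l\ge1). \tag{11}$$
The first bound gives $E\hat S^2\lesssim w^{-2}$.

Now let $G$ be a fixed function with $|G|\lesssim w^2$. Bound $l-1$ covariance factors by $\sigma(u)\sigma(u')$, and the remaining one by $E|K_uK_{u'}|+E|K_u|E|K_{u'}|$. Then (9) and (11) give
$$\operatorname{Var}\int G\hat S\,d\lambda\le2\sum_{l\ge1}\binom nl^{-1}E_S\Big(\int|Gb_l|\sigma^{l-1}|K_u|\,d\lambda\Big)^2\lesssim\frac1n\int w\,d\lambda. \tag{12}$$

*Step 2: bias.* Work with one coordinate of $z$. Put $g=\eta z$, $\psi=E_T[Yz(U)]$ and $\bar\rho_T=E\hat\rho_T$. By Assumption 3,
$$E\hat\psi=\int g\rho\bar\rho_Tb_0\,d\lambda,\qquad \psi=\int g\,Tf_T\,d\lambda+O(P_S(A^c)).$$
We have $\bar\rho b_0=1-(1-a\bar\rho)^n$, so (10) gives $|1-\rho b_0|\le t|b_0|+e^2e^{-w/t}\lesssim t/w$. Also $|\bar\rho_T|\lesssim w$ and $|\bar\rho_T-Tf_T|\le t$. Thus
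$$|E\hat\psi-\psi|\lesssim\int t\,d\lambda+P_S(A^c).$$

*Step 3: variance.* Condition successively on the three samples. By (8) and $\omega\le nw$, we have $E\hat\rho_T^2\lesssim w^2(1+n/m)$. The labeled fold therefore contributes
$$\lesssim n^{-1}\int\rho\,E\hat\rho_T^2\,E\hat S^2\,d\lambda\lesssim n^{-1}+m^{-1}.$$
The remaining conditional mean is $\int g\rho\hat\rho_T\hat S\,d\lambda$. By (9), the target sample contributes
$$\lesssim m^{-1}\int\rho^2(E\hat S^2)\,w\,d\lambda\lesssim m^{-1}.$$
By (12) with $G=g\rho\bar\rho_T$, the fold $(X_i')$ contributes $\lesssim n^{-1}(1+\int t\,d\lambda)$.

Since $\int t\,d\lambda=C_*\{D_\varepsilon(A)/n+\varepsilon^\beta\}$, the bound claimed in (b) holds for $E\|\hat\psi-\psi\|^2$.

*Step 4: excess risk.* Let $Z$ be the largest gradient norm, over $\Theta$, of the difference between the objective in (6) and the target risk. The first part of this difference is an empirical process whose gradient is bounded and Lipschitz in a finite-dimensional parameter. The standard entropy bound gives $EZ^2\lesssim m^{-1}+E\|\hat\psi-\psi\|^2$. If $\theta_T$ minimizes the target risk, strong convexity and optimality of $\hat\theta$ give
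$$\|\hat\theta-\theta_T\|^2\lesssim\mathcal E(\hat h)\le Z\|\hat\theta-\theta_T\|.$$
Hence $\mathcal E(\hat h)\lesssim Z^2$. ∎

### A.2 Tame Maps and the Upper Bounds in Theorem 8

We use four published facts. Each holds with constants uniform over a tame family.

1. *Cell decomposition.* Each set splits into boundedly many cylindrical $C^1$ cells on which given definable maps are $C^1$. The cells again form tame families. A cell of dimension $r$ is a $C^1$ graph over an open subset of $r$ coordinates. In particular, discrete members have bounded cardinality (van den Dries, 1998, Chapters 3 and 7).
2. *Definable choice.* A definable surjection has a definable section, also with parameters (van den Dries, 1998, Chapter 6).
3. *Volume.* A member of dimension at most $r$ has $r$-dimensional Hausdorff measure $O(\delta^r)$ inside any cube of side $\delta$. This follows from the Cauchy–Crofton formula (Yomdin and Comte, 2004, Chapter 5).
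4. *Quasi-convex decomposition.* Each member is a union of at most $C$ sets, within each of which any two points $u,u'$ are joined by an arc of length at most $C\|u-u'\|$ (Kurdyka, 1992; Kurdyka and Parusiński, 2006).

For a $C^1$ map $F$ into $\mathbb R^r$, put $J_F=\det(DF\,DF^\top)^{1/2}$. With the convention $1/0=\infty$, define
$$W(F,S)=\int_{F(S)}\ \sup_{x\in S:\,F(x)=u}J_F(x)^{-1}\,du.$$

**Lemma 11.** Let $(F,S)$ range over a tame family, with $F$ of class $C^1$ near $S$ and $S$ contained in a cube of side $\delta$. Then $W(F,S)\lesssim\delta^r$.

*Proof.* For $\tau>0$, let $j_\tau(u)$ be the larger of $\tau$ and the infimum of $J_F$ over $S\cap F^{-1}(u)$. Choose, definably in all parameters including $\tau$, a section $\Psi:F(S)\to S$ with $J_F(\Psi(u))\le2j_\tau(u)$. It is $C^1$ on an open set of full measure in $F(S)$. On that set $DF\,D\Psi$ is the identity, so Cauchy–Binet gives
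$$1\le J_F(\Psi)\det(D\Psi^\top D\Psi)^{1/2}.$$
By the area formula, $\int j_\tau^{-1}$ is at most twice the $r$-dimensional measure of the image of $\Psi$. This is $O(\delta^r)$ by Fact 3, uniformly in $\tau$. Let $\tau\downarrow0$. ∎

To relate $W$ to cell counts, suppose that $J_F>0$ on $A$. Partition $A$ into sets $A^I$ according to which $r$ columns $I$ give the largest minor of $DF$ in absolute value. On $A^I$ we have $|\det D_IF|\gtrsim J_F$. Suppose that $x\mapsto(F(x),x_{I^c})$ is at most $M$-to-one on $A^I\cap Q$, for every $I$ and every $Q\in\mathcal Q_\varepsilon$.

The Jacobian of this map is $|\det D_IF|$, and $x_{I^c}$ ranges over a set of volume $\varepsilon^{p-r}$. By the area formula, $F_\#\mathbf 1_{A\cap Q}$ has Lebesgue density at $u$ at most $CM\varepsilon^{p-r}\sup_{A\cap F^{-1}(u)}J_F^{-1}$. This bound does not depend on $Q$. Hence, whenever $R$ is a function of $F$ on $A$,
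$$D_\varepsilon(A)\lesssim M\varepsilon^{-r}W(F,A). \tag{13}$$

*Proof of the upper bounds in Theorem 8.* Up to a null set, $\mathcal X$ is a union of boundedly many open definable sets on which $R$ is $C^1$ with constant rank $r\le d$. The image of such a set has dimension at most $r$. Split it into cells.

The preimage of a cell agrees, up to a null set, with its interior $A$. If $A$ is nonempty, the rank forces the cell to have dimension $r$. On $A$, the map $R$ is then a $C^1$ function of a subvector $F$ of $r$ of its components, and so $J_F>0$. The fibres of $x\mapsto(F(x),x_{I^c})$ on $A^I$ are discrete and therefore have bounded cardinality. Lemma 11 and (13) give $D_\varepsilon(A)\lesssim\varepsilon^{-r}$. For $r=0$, the map is constant on $A$ and $D_\varepsilon(A)\le1$.

Subadditivity gives $D_\varepsilon(\mathcal X)\lesssim\varepsilon^{-d}$. Apply Proposition 5 with $\varepsilon\asymp m^{-1/(2\beta+d)}$ in (a) and $\varepsilon\asymp n^{-1/(\beta+d)}$ in (b). ∎

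### A.3 Cell Counts of Hölder Maps

**Lemma 12.** There is $M=M(d,k)$ with the following property. For every polynomial map $P:\mathbb R^d\to\mathbb R^d$ of degree less than $k$ and every $t>0$, the set $\{v:\sigma_{\min}(DP(v))>t\}$ is a union of at most $M$ sets on each of which
$$\|P(v)-P(v')\|\ge t\|v-v'\|/M.$$
Here $\sigma_{\min}$ is the smallest singular value.

*Proof.* The sets $\{(u,v):P(v)=u,\ \sigma_{\min}(DP(v))>t\}$ form a tame family and have discrete fibres over $u$. By Fact 1, each is a union of boundedly many graphs of continuous maps $v=\Psi(u)$. Split their domains using Fact 4.

By continuity, $\Psi$ agrees near each point with a local inverse of $P$, whose derivative has norm at most $1/t$. Integrating along the arcs in Fact 4 shows that $\Psi$ is $(C/t)$-Lipschitz on each piece. The images of these pieces under $\Psi$ are the required sets. ∎

**Lemma 13.** Let $k>c+1$ and $R\in C^k(B)$. For a sufficiently large constant $C_0$, put $Z_\delta=\{J_R\le C_0\delta^{k-1}\}$. Then $Z_1=\mathcal X$, and for dyadic $\delta$ and $\varepsilon$:

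(i) $|R(Z_\delta)|\lesssim\delta^s$ whenever $\delta\le1$;

(ii) $D_\varepsilon(Z_{2\delta}\setminus Z_\delta)\lesssim\delta^{-c}\varepsilon^{-d}$ whenever $\varepsilon\le\delta\le1/2$.

*Proof.* The identity $Z_1=\mathcal X$ holds because $DR$ is bounded. On a cube $Q'\in\mathcal Q_\delta$, the Taylor polynomial $P$ of $R$ satisfies
$$\|R-P\|\le C_2\delta^k,\qquad \|DR-DP\|\le C_2\delta^{k-1}.$$

(i) The set $Z_\delta\cap Q'$ lies in $S=Q'\cap\{J_P\le C\delta^{k-1}\}$, and the pairs $(P,S)$ belong to one semialgebraic family. Lemma 11 gives $|P(S)|\lesssim\delta^{d+k-1}$.

Thicken $P(S)$ by $C_2\delta^k$ along each coordinate axis in turn. At each step the set belongs to a fixed tame family and has diameter $O(\delta)$. Every line parallel to the axis meets it in boundedly many intervals. By Fubini, each step adds volume $O(\delta^k\delta^{d-1})$. The final set contains $R(Z_\delta\cap Q')$. Summing over the $\delta^{-p}$ cubes gives $|R(Z_\delta)|\lesssim\delta^{d+k-1-p}=\delta^s$.

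(ii) Put $A=Z_{2\delta}\setminus Z_\delta$. On $A^I\cap Q'$ we have $|\det D_IR|\gtrsim C_0\delta^{k-1}$. Since $DR$ is bounded, also $\sigma_{\min}(D_IR)\gtrsim C_0\delta^{k-1}$, with an implied constant independent of $C_0$. Choose $C_0$ so large that $\sigma_{\min}(D_IP)>2MC_2\delta^{k-1}$ there.

Fix $x_{I^c}$ and apply Lemma 12 to $P$ as a function of $x_I$. On each of at most $M$ pieces, $P$ multiplies distances by at least $2C_2\delta^{k-1}$. Meanwhile $R-P$ is $C_2\delta^{k-1}$-Lipschitz on $Q'$. So $R$ is injective on the part of each piece inside $Q'$.

Every $\varepsilon$-cell lies in some $Q'$, so (13) applies. By (i),
$$W(R,A)\lesssim\delta^{1-k}|R(Z_{2\delta})|\lesssim\delta^{-c}. \qquad ∎$$

### A.4 Upper Bounds in Theorems 6 and 7

Take $\varepsilon\asymp m^{-1/(2\beta+d_1)}$ for the ratio and $\varepsilon\asymp n^{-1/(\beta+d_2)}$ for the risk. If $s=0$, use $A=\mathcal X$ and $D_\varepsilon(\mathcal X)\le\varepsilon^{-p}$. Suppose now that $s>0$. Assumption 2 and Lemma 13(i) give $P_S(Z_\delta)\lesssim\delta^s$. Choose a dyadic $\delta_*\in[\varepsilon,1]$ with $\delta_*\asymp\varepsilon^\alpha$.

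*The ratio.* Use the sets $Z_{2\delta}\setminus Z_\delta$, for dyadic $\delta\in[\delta_*,1/2]$, in Proposition 5(a). Since $\delta^s\gtrsim\varepsilon^\beta$ in this range, their total contribution is
$$\lesssim(m\varepsilon^d)^{-1/2}\sum_\delta\delta^{(s-c)/2}\lesssim(m\varepsilon^{d_1})^{-1/2}\asymp\varepsilon^\beta,$$
with an extra factor $\log m$ if $s=c$.

If $s\ge\beta$, discard $Z_{\delta_*}$, at a cost $\lesssim\delta_*^s\asymp\varepsilon^\beta$. If $s<\beta$, retain it as one more set $A_j$. In that case $\delta_*\asymp\varepsilon$, and the set contributes $\lesssim(m\varepsilon^{p-s})^{-1/2}$. This is $\lesssim\varepsilon^\beta$ because $p-s\le d_1$.

*The risk.* If $s\le\beta$, then $d_2=p$ and we take $A=\mathcal X$. Otherwise take $A=\mathcal X\setminus Z_{\delta_*}$. Then $P_S(A^c)\lesssim\varepsilon^\beta$, and summing Lemma 13(ii) gives $D_\varepsilon(A)\lesssim\delta_*^{-c}\varepsilon^{-d}\asymp\varepsilon^{-d_2}$. Proposition 5(b) proves Theorem 7(a). ∎

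### A.5 A Smooth Map That Separates Cells

Let $q=c+1$, $b=2^q$ and $\delta=2^{-L}$, with $L\ge3$. Define
$$\Lambda=\Big(2\sum_{l=1}^L2^{l(1-q/k)}\Big)^k,\qquad g_l=(b^{-l}/\Lambda)^{1/k}.$$
Then $\sum_l2^{l-1}g_l=1/4$. Also $\Lambda\asymp\delta^{-s}$ if $k\ne q$, and $\Lambda\asymp L^k$ if $k=q$.

Starting from $[0,1]$, remove a central open gap of length $g_l$ from each interval of level $l-1$, for $l=1,\dots,L$. Intervals of level $l$ are indexed by digits $e_1,\dots,e_l\in\{0,1\}$. Those of level $L$ have length $3\delta/4$. A *core* is a product of $q$ intervals of level $L$.

**Lemma 14.** There is a function $\Gamma:[0,1]^q\to[0,1]$, increasing in each variable, such that:

(i) its $C^k$ norm is $\lesssim1+\Lambda$;

(ii) it is affine and nonconstant on each core, and the interiors of different cores have disjoint images;

(iii) the image of Lebesgue measure under $\Gamma$ has density $\lesssim1$.

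*Proof.* Define $\kappa$ by $3\kappa\delta/4=b^{-L}/(b-1)$. Let $G(0)=0$ and $G'=\kappa$ on the intervals of level $L$. On a gap $(t_-,t_+)$ of level $l$, put
$$G'(t)=\kappa+\gamma_l\Lambda\{(t-t_-)(t_+-t)/g_l\}^{k-1}.$$
Choose $\gamma_l$ so that $G$ increases by $b^{-l}(b-2)/(b-1)$ across the gap. Since $g_l\le2^{-l-1}$ and $b\ge4$, the term $\kappa g_l$ is at most a third of this increment. Since $\Lambda g_l^k=b^{-l}$, we get $\gamma_l\asymp1$.

Downward induction on $l$ shows that $G$ maps the interval with digits $e_1,\dots,e_l$ onto
$$\sum_{j\le l}e_jb^{-j}+\Big[0,\frac{b^{-l}}{b-1}\Big]. \tag{14}$$
Define $\Gamma(t_1,\dots,t_q)=\sum_{i=1}^q2^{i-1}G(t_i)$.

(i) The function $G'-\kappa$ is a sum of disjointly supported copies of $\{t(1-t)\}^{k-1}\mathbf 1_{(0,1)}(t)$, with width $g_l$ and height of order $\Lambda g_l^{k-1}$. Its $C^{k-1}$ norm, read as the supremum norm when $k=1$, is therefore $O(\Lambda)$. Also $\kappa\le1$.

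(ii) The numbers $\sum_i2^{i-1}e_{ij}$ run once through $\{0,\dots,b-1\}$ as the $j$th digits of the $q$ coordinates vary. By (14), the $b^L$ cores are mapped onto the $b^L$ different intervals $b^{-L}[j,j+1]$.

(iii) Let $\mu_l$ be the law of $\sum_{j\le l}e_jb^{-j}+b^{-l}V$, where the $e_j$ are fair bits, $V$ is uniform on $[-2b,2b]$, and all are independent. Put $\pi_l=2^lg_l$ for $l<L$ and $\pi_L=1$, so that $\sum_l\pi_l\le3/2$. We claim that
$$G_\#1\lesssim\sum_{l=1}^L\pi_l\mu_l. \tag{15}$$

The density on the left at $y=G(t)$ is $1/G'(t)$. Let $\Delta$ be the distance from $y$ to the image of the intervals of level $L$. If $\Delta\le b^{1-l}$, then by (14) the density of $\mu_l$ at $y$ is $\gtrsim2^{-l}b^l$. If $\Delta\le b^{1-L}$, the claim follows from $1/G'(t)\le1/\kappa\lesssim2^{-L}b^L$.

Otherwise choose $l<L$ with $b^{-l}<\Delta\le b^{1-l}$. Then $t$ lies in a gap. Let $\tau$ be its distance to the nearer end. Since $G'$ is nondecreasing toward the middle of the gap,
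$$\Delta\le\tau G'(t),\qquad G'(t)\gtrsim\Lambda\tau^{k-1}.$$
Thus $G'(t)^k\gtrsim\Lambda\Delta^{k-1}$, which gives $1/G'(t)\lesssim g_lb^l=\pi_l2^{-l}b^l$. This proves (15).

By (15), it suffices to bound the density of $\sum_i2^{i-1}\Xi_i$ for independent $\Xi_i\sim\mu_{l_i}$, uniformly in $l_1,\dots,l_q$. Let $l=\min_il_i$. The first $l$ digits of the $\Xi_i$ contribute a uniform point of $b^{-l}\{0,\dots,b^l-1\}$. The independent remainder lies in an interval of length $O(b^{-l})$. Its density is $O(b^l)$, because it contains an independent uniform summand at scale $b^{-l}$. At any point only $O(1)$ of the translates contribute, each with weight $b^{-l}$. The density of the sum is therefore $O(1)$. ∎

*The representation.* Fix a smooth function $H$ that vanishes on $[0,1/2]$ and satisfies $H\ge2$ and $H'\ge1$ on $[3/4,1]$. Put
$$R(x)=\Big(x_1,\dots,x_{d-1},\ \frac{\Gamma(x_d,\dots,x_p)}{1+\Lambda}+H(x_d)\Big). \tag{16}$$
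Its $C^k$ norm is $O(1)$.

Fix two functions $f_0$ and $\chi$, each the $\lceil\beta\rceil$th power of a smooth nonnegative function and each supported in $\{1/16\le x_{d+1}\le3/4\}$. Let $f_0$ be a probability density supported in $\{x_d\ge3/4\}$. Let $\chi\le1$ be supported in $\{x_d\le1/2\}$ and equal one on $\{x_d\le1/4,\ 1/8\le x_{d+1}\le1/2\}$.

Since $\partial R_d/\partial x_d\ge1$ on the support of $f_0$, the measure $R_\#f_0$ has bounded density. By Lemma 14(iii), $R_\#\chi$ has density $\lesssim1+\Lambda$.

*The bumps.* Keep the cores whose first two digits are $(0,0)$ in $x_d$ and $(0,1)$ in $x_{d+1}$. They form one sixteenth of all cores, and $\chi=1$ on them. Inside each, place an open cube of side $\asymp\delta$ with one axis along $\nabla\Gamma$, using congruent cubes throughout. For dyadic $\varepsilon\le\delta$, cut that axis into $\delta/\varepsilon$ equal parts, and cut $(0,1)^{d-1}$ into cubes of side $\varepsilon$.

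Taking products gives an even number $2N\asymp\delta^{-c}\varepsilon^{-d}$ of congruent open boxes, with $d$ sides of order $\varepsilon$ and $c$ sides of order $\delta$. Their images under $R$ are disjoint from one another and from $R(\operatorname{supp}f_0)$.

On the $j$th box let $\varphi_j=\varepsilon^\beta\phi_j^{\lceil\beta\rceil}$, where $\phi_j$ is the affine copy of a fixed smooth bump with values in $[0,1]$. These functions have a common integral $\mu$, and
$$\mu\asymp\varepsilon^{\beta+d}\delta^c,\qquad N\mu\asymp\varepsilon^\beta. \tag{17}$$
Any combination of the $\varphi_j$ with bounded coefficients has bounded $C^\beta$ norm. If the coefficients are nonnegative, its $\beta$th root is Lipschitz, so it satisfies (2). The same holds for $f_0$ and $\chi$. Up to constants, (2) is preserved by sums and by passing to comparable functions.

### A.6 Lower Bounds

We use either $\delta\asymp\varepsilon^\alpha$ or $\delta=1/8$. In both cases $\varepsilon^\beta(1+\Lambda)\lesssim1$.

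*Proof of the lower bound in Theorem 6.* Put $\tau=1/\{2(1+\Lambda)\}$. For $\xi\in\{\pm1\}^N$, define
$$f_S=\Big(1-\tau\int\chi\Big)f_0+\tau\chi,\qquad f_\xi=f_S+\gamma\sum_{j=1}^N\xi_j(\varphi_{2j-1}-\varphi_{2j}).$$
Here $\gamma\in(0,1]$ is a constant with $\gamma\varepsilon^\beta\le\tau/2$. With $f_T=f_\xi$, Assumptions 1 and 2 hold.

The loss of $\hat r$ is the variation norm of $\hat r\,P_S^R-P_T^R$. On the images of the $j$th pair of boxes, $P_T^R$ depends only on $\xi_j$, and flipping $\xi_j$ changes it by $4\gamma\mu$ in this norm. The Kullback–Leibler divergence between the two sample laws is
$$\lesssim m\tau^{-1}\int(\varphi_{2j-1}^2+\varphi_{2j}^2)\lesssim m\varepsilon^{2\beta+d}\delta^c(1+\Lambda). \tag{18}$$
Whenever (18) is bounded, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives minimax risk $\gtrsim N\mu\asymp\varepsilon^\beta$. Three choices complete the proof.

- If $s<c$ and $k\ne q$, take $\delta\asymp\varepsilon^\alpha$. Then (18) has order $m\varepsilon^{2\beta+d_1}$, so take $\varepsilon\asymp m^{-1/(2\beta+d_1)}$.
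- If $s\ge c$, take $\delta=1/8$ and $\varepsilon\asymp m^{-1/(2\beta+d)}$.
- If $k=q$, take $\delta=\varepsilon\asymp(m\log^km)^{-1/(2\beta+p)}$.

*A known original ratio.* Let $F$ map each of the slabs $\{x_{d+1}\le1/3\}$ and $\{x_{d+1}\ge2/3\}$ affinely onto $\mathcal X$, by stretching that coordinate. Take the source density to be $\frac32f_\xi\circ F$ on the first slab, $\frac32f_{-\xi}\circ F$ on the second, and zero between them. Fix a smooth $r^*$ with values in $[1/2,3/2]$, equal to $3/2$ on the first slab and $1/2$ on the second. Use the representation $R\circ F$, cut off smoothly outside the preimage of $\{1/16\le x_{d+1}\le3/4\}$.

The new latent laws are $R_\#f_S$ and $R_\#(\frac34f_\xi+\frac14f_{-\xi})$. The separation is thus halved, while (18) keeps its order for both samples. The same lower bound follows.

*A uniform source, and Corollary 9.* If $k<q$, then $\Lambda\asymp1$. Take $H=0$ in (16), $f_S\equiv1$ and $\delta=\varepsilon\asymp m^{-1/(2\beta+p)}$. Assumption 2 holds by Lemma 14(iii), and $\log f_\xi$ has bounded $C^\beta$ norm. The Assouad argument is unchanged. For $k=1$, the function $G$ is piecewise affine with fewer than $2/\delta$ pieces. Hence $R$ is a one-hidden-layer ReLU network with $O(1/\delta)$ units. ∎

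*Proof of Theorem 7(b).* Let $\psi=E_TY$. In all the models below, $\psi$ is close to $1/2$, so the optimal constant score lies in $[-1,1]$. The excess risk is then a Bernoulli Kullback–Leibler divergence. By Pinsker's inequality,
$$\mathcal E(\hat h)\ge2\big\{\psi-(1+e^{-\hat h})^{-1}\big\}^2.$$
It suffices to bound the squared error of estimating $\psi$. Taking $f_S=f_T=f_0$ and two constant responses $\eta$ at distance of order $n^{-1/2}$ gives the term $n^{-1}$.

For the other term, take $\delta\asymp\varepsilon^\alpha$, so that $\mu\asymp\varepsilon^{\beta+d_2}$ by (17). Choose $\varepsilon$ with $\mu\asymp n^{-1-\iota/2}$. For $\xi\in[-1/2,1/2]^N$, put
$$f_T=(1-2N\mu)f_0+\sum_{j=1}^{2N}\varphi_j,\qquad f_S=f_T+\sum_{j=1}^N\xi_j(\varphi_{2j-1}-\varphi_{2j}).$$
Let $\eta=1/\{4(1+\xi_j)\}$ on the image of box $2j-1$, let $\eta=1/\{4(1-\xi_j)\}$ on the image of box $2j$, and let $\eta=1/2$ elsewhere. These images are disjoint, so Assumption 3 holds. Assumption 1 holds by the properties of the bumps. Assumption 2 holds because $f_S\le f_0+2\varepsilon^\beta\chi$. The target covariate law does not depend on $\xi$, and
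$$\psi=\frac{1-2N\mu}2+\frac\mu2\sum_{j=1}^N\frac1{1-\xi_j^2}.$$

Fix an integer $J$. The function $1/(1-t^2)$ is not a polynomial. By Hahn–Banach, there are two probability measures on $[-1/2,1/2]$ that share their first $J$ moments and give it different means. Draw the $\xi_j$ independently from one or the other. Since $N\to\infty$, Chebyshev's inequality shows that, with probability tending to one, $\psi$ lies in one of two corresponding intervals at distance $\gtrsim_JN\mu$.

On the $j$th pair of boxes, the joint source density of $(X,Y)$ is $\varphi/4$ for $Y=1$ and $(3/4\pm\xi_j)\varphi$ for $Y=0$, where $\varphi$ is the bump of the box. It is affine in $\xi_j$, and the pair has probability $2\mu$. The two mixture likelihoods therefore agree whenever no pair receives more than $J$ observations. The remaining event has probability at most
$$N(4n\mu)^{J+1}\lesssim_Jn^{1+\iota/2-(J+1)\iota/2},$$
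which tends to zero for large $J$.

So the total variation distance between the mixtures tends to zero. Under one of them, every estimator has error $\gtrsim_JN\mu$ with probability at least $1/2-o(1)$. Finally,
$$(N\mu)^2\asymp\varepsilon^{2\beta}\gtrsim n^{-2\beta/(\beta+d_2)-\iota}. \qquad ∎$$

*Proof of the lower bounds in Theorem 8.* For $R(x)=(x_1,\dots,x_d)$, keep $f_0$ and $\chi$. Use boxes that are products of the $\varepsilon$-cells in $\{x_d\le1/4\}\subset[0,1]^d$ with $(1/8,1/2)^c$. Their images are disjoint, and (17) holds with $\delta\asymp1$. The Assouad and moment-matching arguments apply with $\Lambda=1$ and give effective dimension $d$. ∎

## References

- Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.
- Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C. and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811.
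- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Grinberg, E. L. (1985). On the smoothness hypothesis in Sard's theorem. *Amer. Math. Monthly* 92.
- Holzmann, H. and Meister, A. (2026). Local polynomial density ratio estimation. arXiv:2609.38412.
- Huang, J., Jiao, Y., Liao, X., Liu, J. and Yu, Z. (2024). Deep dimension reduction for supervised representation learning. *IEEE Trans. Inform. Theory* 70. arXiv:2006.05865.
- Issa, I., Wagner, A. B. and Kamath, S. (2020). An operational approach to information leakage. *IEEE Trans. Inform. Theory* 66.
- Jiao, Y., Kang, L., Xiang, Y., Yang, J. Z. and Zhou, F. (2026). Latent-space importance weighting under covariate shift. arXiv:2610.15571.
- Kurdyka, K. (1992). On a subanalytic stratification satisfying a Whitney property with exponent 1. *Lecture Notes in Math.* 1524.
- Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48.
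- Kurdyka, K. and Parusiński, A. (2006). Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43, 137–177.
- Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. *Econometric Theory* 10.
- Ray, K. and Schmidt-Hieber, J. (2017). A regularity class for the roots of nonnegative functions. *Ann. Mat. Pura Appl.* 196.
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- Sard, A. (1942). The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.* 48.
- Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508.
- Stojanov, P., Gong, M., Carbonell, J. and Zhang, K. (2019). Low-dimensional density ratio estimation for covariate shift correction. *AISTATS*.
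- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.* 1.
- Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.
- Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264.
- Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Math. 1834.
- Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
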